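# A Short Proof of Lexicographic Max-Ordering Optimality for a Class of Greedy Algorithms with Distinct Constraint Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider greedy algorithms that scan the constraints of a finite multicriteria problem in decreasing order of value, keeping each one that is compatible with those already kept. A recent paper showed that the output is optimal in the lexicographic max-ordering sense when the constraint values are distinct. We give a short, self-contained proof of this theorem. It compares the output with another solution only on the criteria whose constraints distinguish the two, and reduces to one inequality between two maxima. The same inequality gives the other two guarantees of that paper: the output is always max-ordering optimal, and it is Pareto optimal when the constraints are the level sets of the criteria. For level-set constraints, we also show that the lowest value of each criterion can be exempted from the distinctness assumption. The mutex watershed serves as a case study.

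**Keywords** Greedy algorithms · Multicriteria optimization · Lexicographic max-ordering · Discrimin ordering

## 1 Introduction

Several optimization methods in image analysis construct a solution by forbidding costly local configurations one at a time. The mutex watershed of Wolf et al. [2] and the labeling algorithm of Malmberg and Ciesielski [3] are two examples. A recent paper [1] describes the pattern common to these methods and proves three guarantees for it. The strongest, and the main theorem of that paper, says that the output is optimal in the sense of lexicographic max-ordering (Lex-MO) if no two constraints have the same value.

The proof in [1] is an induction along the sorted vector of criterion values. A separate theorem on max-ordering supplies the base case, and an auxiliary lemma translates between entries of that vector and states of the algorithm. Pareto optimality has its own proof, by two nested contradictions. For the special case of the mutex watershed, Wolf et al. [2] raise the weights to a large power, establish greedy-choice and optimal-substructure properties, and conclude by induction.

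Here, we derive all three guarantees of [1], under unchanged hypotheses, from one observation: *a solution that satisfies a rejected constraint must violate a constraint that was accepted earlier.* No induction or reweighting is needed. We also avoid the usual device of locating the first disagreement between the greedy solution and a competitor (see, e.g., [4]), since any rejected constraint that the competitor satisfies will do.

The ideas have precedents outside image analysis. Comparing two vectors by their worst entries among the coordinates where they differ is the *discrimin* ordering, studied by Dubois, Fargier and Prade [5] and by Dubois and Fortemps [6]. Its relations to the three optimality concepts below are known from that work. In nonmonotonic reasoning, greedy selection of consistent formulas gives Brewka's preferred subtheories [7], which Benferhat et al. [8] related to lexicographic preference. A comparison in which every lost rule is countered by a stronger one appears in [9]. Our contribution is the short proof that this viewpoint gives for the theorems of [1]. No cited result is used in the proofs.

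Sections 2 and 3 fix the terminology. Section 4 states the algorithm, proves the three guarantees (Section 4.1), and gives a small extension (Section 4.2). Section 5 applies the extension to the mutex watershed.

## 2 Multicriteria Optimization

Let $\mathcal X$ be a finite, non-empty set of *solutions*, and let $f_1,\dots,f_n:\mathcal X\to\mathbb R$ be *criteria*, all of which we wish to make small.

### 2.1 Pareto and Max-ordering Optimality

**Definition 2.1** A solution $y$ *dominates* a solution $x$ if $f_i(y)\le f_i(x)$ for every $i$, with strict inequality for some $i$. A solution is *Pareto optimal* if no solution dominates it.

**Definition 2.2** A solution $x$ is *max-ordering optimal* if $\max_i f_i(x)\le\max_i f_i(y)$ for every $y\in\mathcal X$.

### 2.2 Lexicographic Max-ordering Optimality

Let $\Theta(x)$ be the list $f_1(x),\dots,f_n(x)$ sorted in non-increasing order, with repetitions retained. We write $x\prec y$ if the lists $\Theta(x)$ and $\Theta(y)$ differ, and $\Theta(x)$ has the smaller entry at the first position where they do. The following terminology is that of Ehrgott [10].

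**Definition 2.3** A solution $x$ is *Lex-MO optimal* if, for every $y\in\mathcal X$, either $x\prec y$ or $\Theta(x)=\Theta(y)$.

## 3 Preliminaries: Partitions and Constraints

For each $i$, fix a partition $P_i$ of $\mathcal X$ into non-empty *regions* such that $f_i$ is constant on each region. This is a standing assumption. If $f_i$ also takes different values on different regions, we call $P_i$ the *level partition* of $f_i$.

A *constraint* is a pair $c=(R,i)$ with $R\in P_i$. A solution *violates* $c$ if it lies in $R$, and *satisfies* $c$ otherwise. The *value* $\Psi(c)$ is the value taken by $f_i$ on $R$. We write $\mathcal C$ for the set of all constraints, so that $\Psi$ maps $\mathcal C$ to $\mathbb R$.

## 4 The Algorithmic Pattern

The pattern formulated in [1] is listed as Algorithm 1. Ties in the scanning order may be broken arbitrarily.

> **Algorithm 1: Greedy constraint selection**
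>
> 1. Set $\Gamma\leftarrow\emptyset$.
> 2. Scan the constraints $c\in\mathcal C$ in non-increasing order of $\Psi(c)$. If some solution satisfies every member of $\Gamma\cup\{c\}$, *accept* $c$ by adding it to $\Gamma$. Otherwise, *reject* $c$.
> 3. Return any solution that satisfies every member of $\Gamma$.

The acceptance test keeps $\Gamma$ satisfiable, so the last step is always possible.

### 4.1 Optimality Guarantees

Let $x$ be the returned solution, let $y$ be an arbitrary solution, and put

$$D=\{\,i \mid x \text{ and } y \text{ lie in different regions of } P_i\,\}.$$

For $i\notin D$ we have $f_i(x)=f_i(y)$, so only the criteria in $D$ need to be compared.

**Lemma 1** *If $D\neq\emptyset$, then*

$$\max_{j\in D} f_j(x)\;\le\;\max_{i\in D} f_i(y), \tag{1}$$

*and the inequality is strict if $\Psi$ is injective.*

*Proof* Let $j\in D$, and let $c=(R,j)$ be the constraint with $x\in R$. Since $x$ violates $c$, it was rejected. Yet $y$ satisfies $c$, so $y$ must violate some constraint $c'=(R',i)$ accepted before $c$. Since $x$ satisfies $c'$, we have $i\in D$. The scanning order gives

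$$f_j(x)=\Psi(c)\le\Psi(c')=f_i(y),$$

with strict inequality if $\Psi$ is injective. ∎

We now read off the three guarantees, numbered as in [1]. Each depends on Lemma 1 alone.

**Theorem 4.1** *The output of Algorithm 1 is max-ordering optimal.*

*Proof* We have $f_j(x)\le\max_i f_i(y)$ for every $j$. For $j\in D$ this follows from (1), and for $j\notin D$ from $f_j(x)=f_j(y)$. ∎

**Theorem 4.2** *If every $P_i$ is the level partition of $f_i$, then the output of Algorithm 1 is Pareto optimal.*

*Proof* Here $D=\{i\mid f_i(x)\ne f_i(y)\}$. If $y$ dominated $x$, then $D$ would be non-empty and $f_i(y)<f_i(x)$ would hold for all $i\in D$, contrary to (1). ∎

**Theorem 4.3 (Main theorem)** *If $\Psi$ is injective, then the output of Algorithm 1 is Lex-MO optimal.*

*Proof* If $D=\emptyset$, then $\Theta(x)=\Theta(y)$. Otherwise, let $t=\max_{i\in D}f_i(y)$. By Lemma 1, $f_j(x)<t$ for all $j\in D$. Both sorted lists therefore begin with the shared values $f_i(x)=f_i(y)$, $i\notin D$, that are at least $t$. The next entry equals $t$ in $\Theta(y)$ and is less than $t$ in $\Theta(x)$. Hence $x\prec y$. ∎

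### 4.2 Omitting the Lowest-value Constraints

The proofs of the three guarantees are now complete. We add an extension that is convenient in applications, where many criteria often share the same lowest value.

Call a constraint $(R,i)$ *minimal* if its value is the minimum of $f_i$ over $\mathcal X$. It is observed in [1] that an implementation may skip these constraints. We call this variant the *pruned* algorithm.

The non-strict inequality (1) also holds for the pruned algorithm. Indeed, if the constraint $c$ in the proof of Lemma 1 was skipped, then $f_j(x)\le f_j(y)$ by minimality. If it was scanned, the proof applies as written. Theorems 4.1 and 4.2 therefore carry over.

**Theorem 4.4** *Suppose that every $P_i$ is the level partition of $f_i$, and that the non-minimal constraints have pairwise distinct values. Then the output of Algorithm 1, pruned or not, is Lex-MO optimal.*

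*Proof* The proof of Theorem 4.3 needs only that (1) is strict when $D\ne\emptyset$. Suppose instead that both sides equal $t$, and choose $i,j\in D$ with $f_j(x)=f_i(y)=t$. Each criterion in $D$ takes different values at $x$ and $y$, both at most $t$. Hence $f_j(y)<t$ and $f_i(x)<t$. It follows that $i\neq j$, and that each of these two criteria has a non-minimal constraint of value $t$. This contradicts the hypothesis. ∎

Injectivity of $\Psi$ forces every $P_i$ to be a level partition, so Theorem 4.4 includes Theorem 4.3.

The restriction on ties cannot simply be dropped. Take two solutions $x$ and $y$ with criterion vectors $(1,1,0)$ and $(0,0,1)$. If the constraint $(\{y\},3)$ is scanned first, the algorithm returns $x$, although $y\prec x$.

### 4.3 Summary of the Results

Table 1 lists each guarantee with the form of inequality (1) from which it follows.

**Table 1** Guarantees for the output of Algorithm 1

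| Theorem | Assumption beyond Section 3 | Form of (1) | Optimality |
|---|---|---|---|
| 4.1 | None | Non-strict | Max-ordering |
| 4.2 | Level partitions | Non-strict | Pareto |
| 4.3 | $\Psi$ injective | Strict | Lex-MO |
| 4.4 | Level partitions, $\Psi$ injective on non-minimal constraints | Strict | Lex-MO |

## 5 Case Study: The Mutex Watershed

Let $G=(V,E)$ be a finite undirected graph with no loops and at least one edge. Each edge $e$ has a weight $w(e)>0$ and is either *attractive* or *repulsive*. The solutions are the partitions of $V$.

A partition *respects* an attractive edge if it keeps the two endpoints together, and a repulsive edge if it separates them. The criterion $f_e$ equals $0$ on partitions that respect $e$, and $w(e)$ on all others. Both values occur, as the one-block partition and the partition into singletons show.

With level partitions, every edge thus contributes a constraint of value $0$. When there are two or more edges, $\Psi$ is not injective on all of $\mathcal C$, even if the weights are distinct. Theorem 4.4 covers this situation directly.

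### 5.1 The Algorithm

A cycle is *conflicted* if exactly one of its edges is repulsive. In the form studied in [1], the mutex watershed [2] scans the edges by non-increasing weight and keeps an edge unless it closes a conflicted cycle with edges already kept. Its output is the partition of $V$ into the connected components formed by the kept attractive edges.

### 5.2 Optimality

We recover Corollaries 5.1–5.3 of [1], using the same correspondence between edges and constraints as that paper.

**Corollary 5.1** *The mutex watershed partition is max-ordering optimal and Pareto optimal for the criteria $(f_e)_{e\in E}$. If the edge weights are distinct, it is also Lex-MO optimal.*

*Proof* Use level partitions. Each edge $e$ has exactly one non-minimal constraint, which has value $w(e)$ and requires that $e$ be respected.

No partition respects all edges of a conflicted cycle, because the attractive edges force the endpoints of the repulsive edge together. Conversely, suppose that $E'\subseteq E$ contains no conflicted cycle. Then no repulsive edge of $E'$ has its endpoints joined by an attractive path in $E'$. The partition into components formed by the attractive edges of $E'$ therefore respects all of $E'$.

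Thus the cycle test is the acceptance test of the pruned algorithm, and the returned partition satisfies every accepted constraint. The claims follow from Section 4.2. ∎

## 6 Conclusions

Among the criteria whose partitions separate the greedy output from another solution, that other solution always attains the largest value. This gives max-ordering optimality in general, and Pareto optimality for level partitions. When the constraint values are distinct, the output stays strictly below that value on those criteria, and Lex-MO optimality follows. For level partitions, the last conclusion already holds when the non-minimal constraints have distinct values.
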